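# Optimal Pricing for Machine Learning Model Trading with Verification and Many Quality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of machine learning (ML) models can deliver a worse model than the one ordered, and the buyer's only defense may be a costly, noisy test. Li, Huang, Yang and Fan priced such a market after reducing the seller's choice to two models. We solve their game without this reduction, for one buyer with known utilities, $N$ models with distinct accuracies in $(0,1)$, $T$ test samples, and the seller's preferred equilibrium. For arbitrary increasing costs, three delivered models suffice, and an exactly optimal price is computable in time polynomial in $N$, $T$ and the input length. This price can beat the earlier one even when $N=2$. For power-law costs, smooth increasing utilities and equally spaced accuracies, we find a sharp threshold as $N,T\to\infty$. When a better model offers more surplus than both the worst model and no trade, the seller approaches her complete information payoff below a critical verification cost and fails to do so above it. The critical cost has order $\min\{1/N,\sqrt{T\ln T}/N^2\}$, and we determine its constant.

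## I. Introduction

Model markets let a buyer use what was learned from data without obtaining the data. The buyer, however, cannot see the quality of a model before deploying it. Li *et al.* [1] proposed a three-stage game for this problem, in which the buyer may pay to test the delivered model and may then reject it.

Their optimal pricing theorem [1, Theorem 2] charges the highest price that the buyer will accept. It rests on a reduction, motivated by power-law learning curves, under which the seller delivers either the ordered model or the worst one [1, Proposition 2]. More general costs are left as future work. Yet a model slightly worse than the ordered one saves money and is hard to detect, which raises our first question.

**Question 1.** *Which models does the seller deliver when all of them are available to her?*

Once intermediate models matter, the price affects which of them the buyer would accept and how strictly he tests. Charging as much as possible need not be optimal.

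**Question 2.** *What is the optimal price under arbitrary costs?*

The experiments in [1] suggest that accurate and cheap verification restores the complete information payoff. They keep the model set fixed, so they leave open how the requirement depends on that set.

**Question 3.** *How accurate and how cheap must verification be?*

We answer these questions for one buyer with known utilities, distinct accuracies in $(0,1)$, and the seller's preferred equilibrium. Our contributions are the following.

- *Equilibrium Structure:* We characterize all equilibria in which the buyer verifies and is willing to order. Three delivered models suffice. Under power-law costs, a profitable seller uses only the worst model and two adjacent ones (Theorem 1).
- *Exact Optimal Pricing:* For arbitrary increasing costs, we reduce the search for an optimal price to the roots of $O(TN^4)$ explicit polynomials of degree at most four (Theorem 2).
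- *Closed-Form Limit:* For a fixed instance without ties and $T\to\infty$, we find the limiting optimal payoff. It is the formula of [1], restricted to models that pass an additional explicit condition (Theorem 3).
- *Sharp Verification Threshold:* For a class of costs containing power laws, large $T$, and either cheap verification or small quality gaps, we determine the optimal payoff uniformly over model sets (Theorem 4). With many models, verification can become both accurate and cheap while its value to the seller vanishes (Corollary 1).

## II. Related Work

We discuss model markets first and games with costly observation second.

Chen *et al.* [2] and Agarwal *et al.* [3] designed pricing mechanisms for ML markets. Li *et al.* [1] added hidden delivery and verification. Theirs is the closest work, and both the game and the two-model formulas are due to them. Saig *et al.* [4] and Zhang *et al.* [5] studied costly evaluation of AI services under contracts or acceptance policies fixed in advance. *Here the buyer cannot commit to a test, and the seller may deliver any model.*

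Bester and Ritzberger [6] and Stahl and Strausz [7] studied buyers who pay to inspect an exogenous quality. Yasodharan and Loiseau [8] derived error exponents for testing games in which an adversary chooses the distribution. Van Damme and Hurkens [9] and Várdy [10] showed that mixed equilibria can preserve a first mover's advantage in finite games with noisy or costly observation. Morgan and Várdy [11] showed that a small observation cost destroys this advantage in standard games with continuous actions. *The qualitative contrast between finite and continuous choices belongs to that literature. For model trading, we locate the transition between the two, including its constant.*

Section III gives the model. Sections IV–VI solve the three stages backward, and Section VII treats large test sets. Section VIII gives examples and Section IX concludes. Proofs are in the Appendix.

## III. System Model

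### A. Trading Process

Models $M_1,\dots,M_N$ have accuracies $0<\alpha_1<\dots<\alpha_N<1$, utilities $0\le U_1\le\dots\le U_N$ and costs $0<C_1<\dots<C_N$. The game of [1] has three stages.

- **Stage 1:** The seller posts prices $0\le p_1\le\dots\le p_N$.
- **Stage 2:** The buyer orders a model or leaves with payoff zero.
- **Stage 3:** The seller chooses a model $M_s$ to deliver. Simultaneously, the buyer either accepts without verification ($NV$) or pays $\kappa>0$ (written $C_T$ in [1]) to verify with a criterion $\theta\in\{0,\dots,T+1\}$.

Verification produces a score $i$ with probability $f_s(i)=f(i;\alpha_s)$, where
$$f(i;\alpha)=\binom Ti\alpha^i(1-\alpha)^{T-i}.$$
The buyer accepts if $i\ge\theta$.

### B. Payoffs

Let $p$ be the price of the order. Acceptance gives the seller $w_s=p-C_s$ and the buyer $U_s-p$, while rejection gives both zero. A buyer who verifies pays $\kappa$ in either case.

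Write $W_n=U_n-C_n$ and $\Pi_0=\max\{0,W_1\}$. Under complete information, the seller earns $\max\{0,\max_nW_n\}$.

Some results use the following assumption.

**Definition 1 (Regular Costs).** Costs are *regular* if $C_n=C(\alpha_n)$, where $C$ is positive and continuously differentiable on a compact interval $I\subset(0,1)$, and $C'$ is positive, nondecreasing and log-convex.

A power-law learning curve with cost proportional to training data gives $C(\alpha)=c(\bar\alpha-\alpha)^{-k}$, with $c,k>0$ and $\bar\alpha>\max I$. Such costs are regular.

## IV. Delivery and Verification in Stage 3

### A. Mixed Strategies

Let $x_s$ be the probability that the seller chooses $M_s$, and call $M_s$ *delivered* if $x_s>0$. A Nash equilibrium of Stage 3 is *viable* if the buyer's payoff is nonnegative.

Accepting score $i$ contributes
$$G(i)=\sum_sx_s(U_s-p)f_s(i)$$
to the buyer's payoff.

We also allow a real criterion $t\in[1,T]$. Put $j=\lceil t\rceil-1$ and $\xi=t-j\in(0,1]$. Criterion $t$ uses $j+1$ with probability $\xi$ and $j$ otherwise. Its rejection probability is
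$$F(\alpha)=\sum_{i<j}f(i;\alpha)+\xi f(j;\alpha),\qquad F_s=F(\alpha_s).$$
The strategy $(q,t)$ verifies with probability $q$ and then uses criterion $t$.

### B. Equilibrium Structure

**Theorem 1.** *Fix a price $p$.*

*(a) The viable equilibria with positive verification probability are exactly the profiles $(x,q,t)$ with $q\in(0,1]$ and $t\in[1,T]$ such that*

$$\text{every delivered model maximizes }w_s(1-qF_s),\tag{E1}$$
$$G(\lceil t\rceil-1)\le0\le G(\lfloor t\rfloor),\tag{E2}$$
$$\sum_sx_s(p-U_s)F_s\ge\kappa,\quad\text{with equality if }q<1,\tag{E3}$$
$$\sum_sx_s(U_s-p)(1-F_s)\ge\kappa.\tag{E4}$$

*(b) Each of them can be replaced by an equilibrium with at most three delivered models, the same seller payoff, and no smaller buyer payoff.*

*(c) Suppose costs are regular and the seller's payoff in such an equilibrium is positive. If $M_m$ is the best delivered model, then only $M_1$, $M_{m-1}$ and $M_m$ can be delivered.*

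Appendix A contains the proof. Part (c) replaces the two-model reduction of [1]. That reduction does not follow from a power law: Corollary 1 gives power-law instances in which every optimal equilibrium uses all three models.

## V. The Order Decision in Stage 2

Stage 3 depends on the order only through its price. The buyer therefore chooses among prices, and the announced qualities play no role in payoffs.

Let $\Pi^*$ be the supremum of zero and the seller's payoffs in viable equilibria, over all prices.

**Proposition 1.** *The seller's largest subgame perfect equilibrium payoff is $\Pi^*$, and she attains it by posting one price for all models. Moreover, $\Pi^*\ge\Pi_0$, and every viable equilibrium paying her more than $\Pi_0$ involves verification.*

Appendix B contains the proof. Some equilibrium selection is needed, because for $p\ge U_1+\kappa$ it is always an equilibrium to deliver $M_1$ and reject every score. Our upper bounds on $\Pi^*$ hold under any selection.

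## VI. Optimal Pricing in Stage 1

### A. Candidate Prices

Fix $\theta\in\{1,\dots,T\}$ and a triple of model indices $S=(s_1,s_2,s_3)$, with repetitions allowed. Let $A_s\in\mathbb R^3$ list the seller's payoffs from $M_s$ against the actions $NV,\theta,\theta+1$. Let $B_a\in\mathbb R^3$ list the buyer's payoffs from action $a$ against the models in $S$. All entries are affine in $p$.

With $\mathcal E$ the set of three unit vectors, define the sets of rows
$$\mathcal R_{\rm sell}=\mathcal E\cup\{A_{s_1}-A_s:1\le s\le N\},$$
$$\mathcal R_{\rm buy}=\mathcal E\cup\{B_\theta,\ B_\theta-B_{NV},\ B_\theta-B_{\theta-1},\ B_\theta-B_{\theta+1}\}.$$

Let $\mathcal P$ consist of the nonzero polynomials in $p$ of the following two kinds, over all $\theta$ and $S$:

1. $\det(r_1,r_2,r_3)$, with all three rows in $\mathcal R_{\rm sell}$ or all three in $\mathcal R_{\rm buy}$.
2. $P'Q-PQ'$, where $P=\det(A_{s_1},r_1,r_2)$, $Q=\det(\mathbf 1,r_1,r_2)$ and $r_1,r_2\in\mathcal R_{\rm sell}$.

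The set $\mathcal R_{\rm sell}$ depends only on $(\theta,s_1)$, and $\mathcal R_{\rm buy}$ has seven rows. Hence $|\mathcal P|=O(TN^4)$. Since $\deg P\le3$ and $\deg Q\le2$, every member has degree at most four.

### B. The Optimal Price

**Theorem 2.** *If $\Pi^*=\Pi_0$, it is optimal to charge $U_1$ or not to sell. Otherwise, the largest optimal price is a root of a polynomial in $\mathcal P$. For rational data, an optimal price and equilibrium can be computed exactly in time polynomial in $N$, $T$ and the input length.*

Appendix B contains the proof. The prices that [1] assigns to models $M_n$, $n\ge2$, solve
$$(F_1-F_n)(p-U_1)(U_n-p)=\kappa(U_n-U_1).\tag{1}$$
This is one determinant of the first kind. The other candidates account for changes in the delivered models or the criterion, for verification with probability one, and for interior optima.

## VII. Pricing with Large Test Sets

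### A. A Fixed Model Set

For $b<s$, define
$$\tau(b,s)=\ln\frac{1-\alpha_b}{1-\alpha_s}\Big/\ln\frac{\alpha_s(1-\alpha_b)}{\alpha_b(1-\alpha_s)}\ \in(\alpha_b,\alpha_s).$$
This is the score fraction at which the two models are equally likely. Indeed, for a constant $c_{bs}>0$,
$$f_s(i)/f_b(i)=\exp\{c_{bs}(i-T\tau(b,s))\}.\tag{2}$$

When $4\kappa<U_m-U_1$, the price of [1] under error-free verification is
$$\bar p_m=\frac{U_m+U_1}2+\sqrt{\frac{(U_m-U_1)^2}4-\kappa(U_m-U_1)}.$$
Call $m\ge2$ *sustainable* if $4\kappa<U_m-U_1$ and
$$U_{m-1}<\bar p_m\quad\text{or}\quad\alpha_{m-1}<\tau(1,m).\tag{3}$$

**Theorem 3.** *Fix the models and $\kappa$, with arbitrary increasing costs. Suppose that, for every $m\ge2$, none of the three comparisons defining sustainability is a tie. Then*
$$\lim_{T\to\infty}\Pi^*=\max\big(\{\Pi_0\}\cup\{\bar p_m-C_m:m\text{ is sustainable}\}\big).$$

Appendix C contains the proof. Condition (3) has no counterpart in [1]. It says that the next lower model is either worth less than the price or already caught by the test against $M_1$.

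### B. A Threshold Uniform over Model Sets

Now fix a regular cost curve $C$ and a continuous, strictly increasing utility curve $U\ge0$ on $I$. The accuracies may be any finite subset of $I$, with $U_n=U(\alpha_n)$. For $m\ge2$, put
$$h_m=\alpha_m-\alpha_{m-1},\qquad\lambda_m=h_m\sqrt{\frac{T\ln T}{\alpha_m(1-\alpha_m)}},$$
$$K_m=(U_m-U_{m-1})\tanh\frac{\lambda_m}4.$$
Define
$$\widehat\Pi(\kappa)=\max\big(\{\Pi_0\}\cup\{W_m:m\ge2,\ K_m\ge\kappa\}\big).$$

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$, depending only on $\varepsilon,I,U,C$, with the following property. If $T\ge1/\eta$ and $\min\{\kappa,\max_mh_m\}\le\eta$, then*
$$\widehat\Pi((1+\varepsilon)\kappa)-\varepsilon\ \le\ \Pi^*\ \le\ \widehat\Pi((1-\varepsilon)\kappa)+\varepsilon.$$

Appendix D contains the proof. Intuitively, the price must lie between $U_{m-1}$ and $U_m$ when these models are close. The buyer must then recover his verification cost from this single utility gap, and test noise leaves him at most about a fraction $\tanh(\lambda_m/4)$ of it.

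**Corollary 1.** *In addition, let $U$ be continuously differentiable with $U'>0$, and let the accuracies divide $I$ into $N-1$ steps of length $h$. Suppose $W=U-C$ has a unique maximizer $\alpha^*$, with $W(\alpha^*)>\Pi_0$. Put*
$$K(\alpha)=hU'(\alpha)\tanh\left(\frac h4\sqrt{\frac{T\ln T}{\alpha(1-\alpha)}}\right).$$
*Let $N,T\to\infty$ at any relative rate, with $\kappa$ allowed to vary.*

*(a) If $\limsup\kappa/K(\alpha^*)<1$, then $\Pi^*\to W(\alpha^*)$. If also $\liminf\kappa/K(\alpha^*)>0$, every optimal viable equilibrium eventually delivers exactly three models.*

*(b) If $\liminf\kappa/K(\alpha^*)>1$, then $\limsup\Pi^*<W(\alpha^*)$.*

*(c) If $\liminf\kappa/\max_IK>1$, then $\Pi^*\to\Pi_0$.*

Appendix D also proves this corollary. The critical cost has order $\min\{1/N,\sqrt{T\ln T}/N^2\}$. For example, $\kappa=N^{-1/2}$ gives $\Pi^*\to\Pi_0$ however fast $T$ grows. With the same verification technology, a seller able to deliver only $M_1$ and a model of accuracy $\alpha^*$ would approach $W(\alpha^*)$, by Theorem 4.

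## VIII. Numerical Examples

**Example 1 (An Intermediate Deviation).** The first three CIFAR-10 models in [1, Table I] have accuracies $0.8590$, $0.9205$, $0.9384$ and costs $100$, $200$, $300$. Under the convex utilities there, $M_3$ has the largest surplus.

Take $T=1000$. As prescribed in [1], suppose the seller mixes $M_1$ and $M_3$ at a price above $300$, and the buyer earns zero whether or not he verifies. Then $G$ is a positive multiple of $f_3-f_1$. Since $\tau(1,3)\approx0.9035$, his best criterion is $904$.

Chebyshev's inequality gives $F_1>0.94$ and $F_2<0.24$. Hence $2w_2F_2<w_1F_1+w_3F_3$, while $2w_2=w_1+w_3$. So $M_2$ earns more than the average of $M_1$ and $M_3$, and the profile is not an equilibrium.

**Example 2 (A Profitable Price Cut).** Let $N=2$, $T=3$, $\alpha=(1/4,3/4)$, $U=(0,100)$, $C=(2,38)$ and $\kappa=1/8$.

If the buyer earns zero with or without verification, as in [1], his best criterion is $2$. The seller then earns $44w_1w_2/(54w_1-10w_2)$. This expression increases in $p$ and is below $57.3$ at $p=100$.

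At $p=98$, however, the profile $x_1=5/1324$, $q=192/211$, $t=1$ satisfies (E1)–(E4). It pays the seller $12480/211>59.1$ and gives the buyer a positive payoff. The lower price makes him test more leniently, and both sides gain.

## IX. Conclusion

We solved the single-buyer pricing problem of [1] for arbitrary increasing costs and distinct interior accuracies, under the seller's preferred equilibrium. With regular costs and accurate, cheap verification, the ability to sell a model depends on the quality gap directly below it. Heterogeneous buyers and sequential tests remain open.

## Appendix

### A. Proof of Theorem 1

The first lemma is the classical monotone likelihood ratio argument [12].

**Lemma 1.** *If some delivered model has $U_s>p$, then $G(i)\ge0$ implies $G(i+1)>0$ for $i<T$.*

*Proof.* Put $o_s=\alpha_s/(1-\alpha_s)$ and $b_i=(T-i)/(i+1)$, so that $f_s(i+1)=b_io_sf_s(i)$. Choose $\bar o>0$ strictly separating the odds of models with $U_s\le p$ from the odds of the others. Then
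$$G(i+1)-b_i\bar o\,G(i)=b_i\sum_sx_s(U_s-p)(o_s-\bar o)f_s(i)>0.\qquad\square$$

*Part (a).* Criterion $\theta$ pays $\sum_{i\ge\theta}G(i)-\kappa$. In a viable equilibrium with verification, some delivered model has $U_s>p$. By Lemma 1, the optimal criteria are therefore one integer or two consecutive integers. Criterion $0$ is worse than $NV$, and criterion $T+1$ pays $-\kappa$. So the buyer's strategy has the form $(q,t)$ with $t\in[1,T]$.

For such a profile, (E1) is the seller's optimality condition. Condition (E4) says that verification has nonnegative payoff, and it implies the hypothesis of Lemma 1. Given that lemma, (E2) is equivalent to optimality of the criteria used. Finally, (E3) compares verification with $NV$. This proves both directions.

*Part (b).* Fix $(q,t)$. The distributions $x$ satisfying (E1)–(E3) form a polytope. Choose a vertex maximizing the left side of (E4). It satisfies (E4), so by Lemma 1 at most one distinct constraint in (E2) is tight. Together with (E3) and $\sum_sx_s=1$, at most three constraints other than $x_s=0$ are tight. The vertex thus has at most three positive coordinates. The seller's payoff is unchanged and the buyer's has not decreased.

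*Part (c)* follows from the next lemma.

**Lemma 2.** *Let costs be regular, fix $(q,t)$ with $q>0$, and let $v>0$.*

*(i) If $M_m$ is a best response earning $v$, then no $M_s$ with $1<s<m-1$ is a best response.*

*(ii) If $m\ge3$ and $M_1,M_{m-1},M_m$ all earn $v$, then they are best responses.*

*Proof.* Differentiating binomial tails gives
$$g(\alpha):=-F'(\alpha)=f(j;\alpha)\left[\frac{(1-\xi)j}\alpha+\frac{\xi(T-j)}{1-\alpha}\right].\tag{4}$$
For $j\ge1$, this is $\alpha^{j-1}(1-\alpha)^{T-j-1}$ times a positive affine function. For $j=0$, it is $T(1-\alpha)^{T-1}$. In both cases $g$ is log-concave.

Models with $C_s\ge p$ earn at most zero. On the interval where $C<p$, put
$$D(\alpha)=1-qF(\alpha)-\frac v{p-C(\alpha)}.$$
Then $D(\alpha_s)$ has the sign of the payoff of $M_s$ minus $v$. Moreover, $D'$ has the sign of the strictly concave function
$$\ln(qg)-\ln(vC')+2\ln(p-C).$$

For (i), suppose $M_s$ is such a best response. Then $D(\alpha_1)\le D(\alpha_s)=0$ and $D(\alpha_{m-1})\le D(\alpha_m)=0$. So $D'\ge0$ at some point of $(\alpha_1,\alpha_s)$ and at some point of $(\alpha_{m-1},\alpha_m)$. Strict concavity gives $D'>0$ between these points. Hence $D(\alpha_{m-1})>0$, a contradiction.

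For (ii), Rolle's theorem gives zeros of $D'$ in $(\alpha_1,\alpha_{m-1})$ and $(\alpha_{m-1},\alpha_m)$. The derivative is positive between them and negative outside. Thus $D<0$ on $(\alpha_1,\alpha_{m-1})$ and to the right of $\alpha_m$. $\square$

### B. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Without verification, the seller delivers $M_1$, and viability requires $p\le U_1$. At $p=U_1$ this profile is a viable equilibrium. This gives both claims about $\Pi_0$.

A viable equilibrium with positive seller payoff has $p\in[C_1,U_N]$, and the equilibrium conditions are closed. So $\Pi^*$ is attained when positive, and there is a largest price attaining it.

In a subgame perfect equilibrium, every order placed has a viable continuation. The seller therefore earns at most $\Pi^*$ after any price vector. To attain this bound, post an optimal price on all models, let the buyer order, and continue with an optimal equilibrium. After other price vectors, use any continuation equilibrium. If $\Pi^*=0$, post a price above $U_N$. $\square$

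*Proof of Theorem 2.* The case $\Pi^*=\Pi_0$ is covered above. Otherwise, let $p^*$ be the largest optimal price. By Theorem 1, choose an optimal equilibrium whose delivered models are listed by a triple $S$, and put $\theta=\lfloor t\rfloor$. Write the strategies as probability vectors $x$ on $S$ and $y$ on $(NV,\theta,\theta+1)$.

We have $r\cdot y\ge0$ for $r\in\mathcal R_{\rm sell}$ and $r\cdot x\ge0$ for $r\in\mathcal R_{\rm buy}$. Conversely, consider probability vectors that satisfy these inequalities at some price, with equality in every row that was tight originally. They form a viable equilibrium at that price. Indeed, supports do not grow and all indifferences persist. The row $B_\theta$ gives viability, and Lemma 1 makes the comparisons with $\theta\pm1$ sufficient.

At $p^*$, these conditions define one polytope for each player. Choose any vertex $x^*$ of the first, and a vertex $y^*$ of the second maximizing $A_{s_1}\cdot y$. This equilibrium is still optimal. Since $y^*$ is a vertex, two tight rows $r_1,r_2$ satisfy $Q(p^*)\ne0$, where $Q=\det(\mathbf 1,r_1,r_2)$. Near $p^*$, define
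$$y(p)=\frac{r_1\times r_2}Q,\qquad\text{so that}\qquad r\cdot y(p)=\frac{\det(r,r_1,r_2)}Q.\tag{5}$$
Then $y(p^*)=y^*$. Define $x(p)$ from $x^*$ in the same way.

Suppose $p^*$ is not a root of any polynomial of the first kind. By (5), each row product is then either identically zero or positive near $p^*$. So $(x(p),y(p))$ is a viable equilibrium for all nearby $p$.

Its seller payoff $P/Q$ has a local maximum at $p^*$. This function is not constant, because $p^*$ is the largest optimal price. Hence $P'Q-PQ'$ is nonzero and vanishes at $p^*$.

For the algorithm, enumerate the real roots of $\mathcal P$. At each root, enumerate all $\theta$, all $S$ and all pairs of vectors of the form (5). Test each pair for being a viable equilibrium, and compare the best payoff with $\Pi_0$.

There are polynomially many tests, and the binomial probabilities have polynomial bit length. Each test takes place in a number field of degree at most four. Root isolation, sign evaluation and comparison for real algebraic numbers of bounded degree take polynomial time [13]. $\square$

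### C. Proof of Theorem 3

When $w_m>0$, models $M_1$ and $M_m$ earn the same payoff exactly when
$$q=q(t):=\frac{w_1-w_m}{w_1F_1-w_mF_m}.\tag{6}$$
For $m\ge3$ and $j=\lceil t\rceil-1$, write
$$L=\frac{f_m(j)}{f_{m-1}(j)},\qquad\rho=\frac{f_1(j)}{f_{m-1}(j)}.$$

**Lemma 3.** *Suppose $U_{m-1}<p<U_m$, the models $M_1,M_{m-1},M_m$ are best responses to $(q,t)$ with $q\in(0,1]$, and $\rho\le L<1$. For $0\le\mu\le\mu^*:=(1-L)/(1-\rho)$, put*
$$\gamma(\mu)=\left[\frac\mu{p-U_1}+\frac{L-\rho\mu}{p-U_{m-1}}+\frac1{U_m-p}\right]^{-1},$$
$$V(\mu)=\gamma(\mu)\big[\mu F_1+(L-\rho\mu)F_{m-1}-F_m\big].$$
*If $V(0)\le\kappa\le V(\mu^*)$, then $(q,t)$ is part of a viable equilibrium.*

*Proof.* Choose $\mu$ with $V(\mu)=\kappa$. Let $x_1,x_{m-1},x_m$ be $\gamma(\mu)$ times the three summands defining $1/\gamma(\mu)$. They are nonnegative because $\mu^*\le1$, and they sum to one.

Then $G(j)=0$, which gives (E2) by Lemma 1. Condition (E3) holds with equality. The buyer's payoff therefore equals his payoff from $NV$, namely $\gamma(\mu)[1-L-(1-\rho)\mu]\ge0$. This gives (E4). $\square$

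*Upper bound.* Take a subsequence on which $\Pi^*$ has a limit above $\Pi_0$, and choose optimal equilibria. Passing to a further subsequence, assume that $p,q,x$ converge, that $t/T\to\tau$, and that the set of delivered models is constant. Put $y_s=\lim x_s(U_s-p)$.

If $y_s>0$, then $G(j)\le0$ gives $f_s(j)=O(f_b(j))$ along a subsequence, for some delivered $b$ with $U_b<p$. By (2),
$$\tau\le\tau(b,s)<\alpha_s.\tag{7}$$
Symmetrically, $y_s<0$ and $G(\lfloor t\rfloor)\ge0$ imply $\alpha_s<\tau$. Conditions (E3) and (E4) show that both signs occur.

Models below $\tau$ earn $w_s(1-q)+o(1)$. One of them is delivered and the limiting payoff is positive. So $\lim q<1$, and only $M_1$ is delivered among them. Models above $\tau$ earn $w_s+o(1)$, so only the cheapest of them, say $M_m$, is delivered.

Thus $\alpha_{m-1}\le\tau<\alpha_m$, the delivered indices lie in $\{1,m-1,m\}$, and only $y_1,y_m$ are nonzero. Conditions (E3) and (E4) give $-y_1=\kappa\le y_m$. At the limiting price,
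$$\frac\kappa{p-U_1}+\frac\kappa{U_m-p}\le1.$$
Hence $4\kappa\le U_m-U_1$, $p\le\bar p_m$, and $\lim\Pi^*\le\bar p_m-C_m$.

Finally, apply (7) with $s=m$. If $b=1$, then $\alpha_{m-1}\le\tau(1,m)$. If $b=m-1$, then $U_{m-1}\le\bar p_m$. As there are no ties, $m$ is sustainable.

*Lower bound.* Let $m$ be sustainable, with $\bar p_m>C_m$.

First suppose $\alpha_{m-1}<\tau(1,m)$. Take $t=\lceil T\tau(1,m)\rceil$, so that $F_s\to1$ for $s<m$ and $F_s\to0$ for $s\ge m$. Let $p$ be the larger root of (1) with $n=m$, let $q=q(t)$, and set
$$x_1(p-U_1)=x_m(U_m-p)=\frac\kappa{F_1-F_m}.$$
Then $x_1+x_m=1$, and (E2)–(E4) hold. Also $p\to\bar p_m$ and $q=1-w_m/w_1+o(1)\in(0,1)$. All other models earn strictly less in the limit, so (E1) holds for large $T$. The payoff tends to $\bar p_m-C_m$.

Otherwise, $\alpha_{m-1}>\tau(1,m)$, so $m\ge3$ and $U_{m-1}<\bar p_m$. Fix $p<\bar p_m$ close enough to $\bar p_m$ that $p>\max\{U_{m-1},C_m\}$ and
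$$\left[\frac1{p-U_1}+\frac1{U_m-p}\right]^{-1}>\kappa.\tag{8}$$
Let $t/T$ range over a closed interval around $\alpha_{m-1}$ that contains no other accuracy and lies inside $(\tau(1,m),\tau(m-1,m))$.

With $q=q(t)\to1-w_m/w_1$, both $M_1$ and $M_m$ earn $w_m+o(1)$. The payoff of $M_{m-1}$ tends to $w_{m-1}>w_m$ at the left endpoint and to $w_{m-1}w_m/w_1<w_m$ at the right endpoint. Some $t$ therefore ties all three, and all other models earn less for large $T$.

By (2), $L\to0$ and $\rho/L\to0$. So $V(0)\to0$, while $V(\mu^*)$ tends to the left side of (8). Lemma 3 gives $\liminf\Pi^*\ge p-C_m$. Let $p\uparrow\bar p_m$. $\square$

### D. Proofs of Theorem 4 and Corollary 1

We work along sequences of instances with $T\to\infty$ and pass to subsequences freely. The letter $c$ denotes positive constants that do not vary along the sequence. We write $a\asymp b$ if $a/b$ stays between positive constants, and $a\sim b$ if $a/b\to1$. Abbreviate $h=h_m$, $\lambda=\lambda_m$ and $\Delta=U_m-U_{m-1}$.

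Let $d(\tau\|\alpha)\ge2(\tau-\alpha)^2$ be the binary relative entropy, and put $\tau=j/T$. We use the standard bound $f(j;\alpha)\le e^{-Td(\tau\|\alpha)}$, and Chernoff's bound $F(\alpha)\le e^{-Td(\tau\|\alpha)}$ for $\tau\le\alpha$. When $\tau$ stays in a compact subset of $(0,1)$, Stirling's formula and (4) give, uniformly on $I$,
$$g(\alpha)\asymp\sqrt T\,e^{-Td(\tau\|\alpha)}.\tag{9}$$
Since $h/\lambda\to0$, we also have
$$h\to0\quad\Longrightarrow\quad h=o(1-e^{-\lambda})\ \text{ and }\ h=o(\tanh(\lambda/4)).\tag{10}$$

**Lemma 4.** *Suppose $h\to0$, $\alpha_m-\alpha_1\ge c$ and $F_{m-1}-F_m\ge ch$.*

*(i) We have $F_1\to1$, $\rho\to0$, $\rho/L\to0$ and $1-L\le(1+o(1))(1-e^{-\lambda})$.*

*(ii) If also $F_{m-1}-F_m=O(h)$ and $t\le T\alpha_{m-1}$, then $1-L\sim1-e^{-\lambda}$.*

*Proof.* Choose $\alpha^\circ\in(\alpha_{m-1},\alpha_m)$ with $F_{m-1}-F_m=hg(\alpha^\circ)$. By (4), $c\le g(\alpha^\circ)=O(Te^{-Td(\tau\|\alpha^\circ)})$, so $\tau-\alpha^\circ\to0$. This gives $F_1\to1$. The limits of $\rho$ and $\rho/L$ follow from
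$$f_1(j)/f_s(j)=e^{-T[d(\tau\|\alpha_1)-d(\tau\|\alpha_s)]},\qquad s=m-1,m.$$

By (9), $Td(\tau\|\alpha^\circ)\le\frac12\ln T+O(1)$, with equality in case (ii). Put $\ell=\sqrt{\alpha_m(1-\alpha_m)\ln T/T}$. The quadratic expansion of $d$ gives $|\alpha^\circ-\tau|\le(1+o(1))\ell$, and $\alpha^\circ-\tau\sim\ell$ in case (ii). Now
$$-\ln L=T\int_{\alpha_{m-1}}^{\alpha_m}\frac{u-\tau}{u(1-u)}\,du.$$

If $h/\ell\to0$, this is at most $(1+o(1))\lambda$, and it is asymptotic to $\lambda$ in case (ii). Both conclusions follow, because $(1-e^{-a\lambda})/(1-e^{-\lambda})$ lies between $1$ and $a$ for $a>0$.

If $h\ge c\ell$, then $\lambda\to\infty$ and (i) is immediate. In case (ii), $\tau\le\alpha_{m-1}$ gives $-\ln L\ge2Th^2\to\infty$, as required. $\square$

We will also use that $M_m$ earns at least as much as $M_{m-1}$ exactly when
$$qw_{m-1}(F_{m-1}-F_m)\ge(C_m-C_{m-1})(1-qF_m),\tag{11}$$
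with equality for a tie. Here $C_m-C_{m-1}\asymp h$.

If Theorem 4 fails for some $\varepsilon$, one of its inequalities fails along a sequence with $T\to\infty$ and $\min\{\kappa,\max_nh_n\}\to0$. We rule out each possibility.

**Upper bound.** Suppose $\Pi^*>\widehat\Pi((1-\varepsilon)\kappa)+\varepsilon$. Take an optimal viable equilibrium, and let $M_m$ be its best delivered model. By (E4), $p<U_m$, so
$$W_m>w_m\ge\Pi^*>\Pi_0+\varepsilon.$$
It follows that $p>U_1$, $\alpha_m-\alpha_1\ge c$, $1-qF_m\ge c$, and $w_s\asymp1$ for $s\le m$. Comparison with $M_1$ gives $w_1(1-q)\le w_m$, so $q\ge c$.

It suffices to show that $\kappa\le(1+o(1))K_m$. Then eventually $W_m\le\widehat\Pi((1-\varepsilon)\kappa)$, a contradiction.

If $h\ge c$, then $\kappa\to0$ and $K_m\ge c$, and we are done. So let $h\to0$. By (11), Lemma 4(i) applies. By Theorem 1(c), only $M_1,M_{m-1},M_m$ can be delivered. Put
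$$z_1=x_1(p-U_1),\qquad z=x_{m-1}(p-U_{m-1}),\qquad\gamma=x_m(U_m-p)>0.$$
The condition $G(j)\le0$ reads $\gamma L\le z+\rho z_1$. There are two cases.

- If $q<1$, the payoff from $NV$ is nonnegative, so $z_1\le\gamma-z$. Put $L'=(L-\rho)/(1-\rho)$.
- If $q=1$, model $M_1$ earns $o(1)$, so $z_1=0$. Put $L'=L$.

In both cases,
$$z\ge\gamma L'>0,\qquad1-L'\le(1+o(1))(1-e^{-\lambda}).$$
In particular, $M_{m-1}$ is delivered and $U_{m-1}<p$. So (11) is an equality, and $F_{m-1}-F_m=O(h)$.

Cauchy–Schwarz gives $(\sqrt\gamma+\sqrt z)^2\le\Delta$. Writing $a^+=\max\{a,0\}$ and using $z/\gamma\ge L'\ge e^{-\lambda}-o(1)$, we obtain
$$(\gamma-z)^+\le\Delta\frac{(1-L')^+}{(1+\sqrt{L'})^2}\le(1+o(1))\Delta\frac{1-e^{-\lambda}}{(1+e^{-\lambda/2})^2}=(1+o(1))K_m.$$
Finally, (E4), $z\le\Delta$ and (10) give
$$\kappa\le(\gamma-z)(1-F_m)+z(F_{m-1}-F_m)\le(1+o(1))K_m.$$

**Lower bound.** Suppose $\Pi^*<\widehat\Pi((1+\varepsilon)\kappa)-\varepsilon$. Then some $m\ge2$ satisfies
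$$K_m\ge(1+\varepsilon)\kappa,\qquad W_m>\Pi^*+\varepsilon\ge\Pi_0+\varepsilon.$$
We reach a contradiction by constructing a viable equilibrium paying at least $W_m-\varepsilon/2-o(1)$.

*Case 1: $h\ge c$.* Here $\kappa\to0$ and $\Delta\ge c$. Set $p=U_m-\beta$, for a fixed $\beta>0$ with $\beta\le\varepsilon/2$ and $\beta\le\Delta/2$ along the sequence.

Restrict the buyer to $NV$ and criteria at most $\theta^\circ=\lceil T\tau(m-1,m)\rceil$. Take any Nash equilibrium of this finite game.

By compactness, $\theta^\circ/T$ is bounded away from both $\alpha_{m-1}$ and $\alpha_m$. For $\alpha\ge\alpha_m$ in $I$, the acceptance probability is therefore $1-o(1)$ and its derivative is $o(1)$, uniformly. So $M_m$ earns $w_m-o(1)\ge c$. Since $C'\ge c$, better models earn strictly less and are not delivered.

Suppose $\sum_sx_s(U_s-p)<0$ along a subsequence. Then $\sum_{s<m}x_s\ge c$. Criterion $\theta^\circ$ gives the buyer $x_m\beta-o(1)$. His equilibrium payoff is at most $x_m\beta-\beta\sum_{s<m}x_sa_s$, where $a_s$ is the acceptance probability of $M_s$. Hence some delivered model has $a_s\to0$ and earns $o(1)$, a contradiction.

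So $NV$ eventually has nonnegative payoff, and in particular $x_m>0$. Since $f_m(\theta^\circ)\ge f_s(\theta^\circ)$ for all $s<m$, we get $G(\theta^\circ)\ge0$. By Lemma 1, the excluded criteria are no better than $\theta^\circ$. The profile is thus a viable equilibrium of the full game, paying at least $W_m-\beta-o(1)$.

*Case 2: $h\to0$.* Here $\Delta\to0$, and $\alpha_{m-1}-\alpha_1\ge2\delta$ for a fixed $\delta>0$. We choose the price, the buyer's strategy and the seller's strategy in turn.

*The price.* For $0<\sigma<1$ and $0<y<1$, let
$$\Phi(\sigma,y)=\frac{1-y}{1/\sigma+y/(1-\sigma)}.$$
This function is concave in $\sigma$, tends to zero as $\sigma\to0$, and has maximum $(1-y)/(1+\sqrt y)^2$. Thus $\Delta\max_\sigma\Phi(\sigma,e^{-\lambda})=K_m\ge(1+\varepsilon)\kappa$. Let $\sigma$ be the smallest solution of
$$\Delta\Phi(\sigma,e^{-\lambda})=(1+\varepsilon/2)\kappa.\tag{12}$$
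Concavity gives $\sigma\le(1+\varepsilon/2)/(1+\varepsilon)$. Set $p=U_m-\sigma\Delta$. Then $w_m=W_m-o(1)\ge c$ and $p-U_1\ge c$.

*The buyer's strategy.* For $t/T\in[\alpha_{m-1}-\delta,\alpha_{m-1}]$, take $q=q(t)$ from (6). Uniformly on this interval, $F_1\to1$. Also $w_1F_1-w_mF_m\ge(w_1-w_m)F_1\ge c$, so $q(t)\asymp1$.

At the left endpoint, (9) and Chernoff's bound give $F_{m-1}-F_m=o(h)$ and $F_m\to0$, so (11) fails. At the right endpoint, (9) gives $F_{m-1}-F_m\ge c\min\{1,h\sqrt T\}$, so (11) holds strictly. Choose $t$ between them at which (11) is an equality.

At this $t$, we have $F_{m-1}-F_m=O(h)$. So $g(\alpha^\circ)=O(1)$ for some $\alpha^\circ\in(\alpha_{m-1},\alpha_m)$. Chernoff's bound and (9) now give
$$F_m\le F(\alpha^\circ)=O(T^{-1/2}).$$
Consequently $F_{m-1}\to0$ and $q=1-w_m/w_1+o(1)\in(0,1)$. Equality in (11) then gives $F_{m-1}-F_m\asymp h$.

The models $M_1,M_{m-1},M_m$ all earn the same payoff $W_m-o(1)$. They are best responses by Lemma 2(ii).

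*The seller's strategy.* Lemma 4 gives $\rho/L\to0$ and $1-L\sim1-e^{-\lambda}$. In particular, eventually $\rho\le L<1$. Since $\Delta\to0$ and $1-\sigma\ge c$, equation (12) yields, uniformly for $\mu\in[0,\mu^*]$,
$$(1-L)\gamma(\mu)\sim\Delta\Phi(\sigma,L)\sim(1+\varepsilon/2)\kappa.$$
By (10),
$$\frac{V(\mu)}{\gamma(\mu)}=\mu(F_1-\rho F_{m-1})+(F_{m-1}-F_m)-(1-L)F_{m-1}=\mu(1+o(1))+o(1-L).$$
Since $\mu^*\sim1-L$, we have $V(0)=o(\kappa)$ and $V(\mu^*)\sim(1+\varepsilon/2)\kappa$. Lemma 3 supplies the required equilibrium, which proves Theorem 4. $\square$

*Proof of Corollary 1.* Uniform continuity of $U'$ gives $K_m/K(\alpha_m)\to1$ uniformly in $m$. Also $\tanh(ay)/\tanh y$ lies between $1$ and $a$ for $a,y>0$. Hence $K(\alpha)/K(\alpha^*)\to1$ as $\alpha\to\alpha^*$, uniformly in $N$ and $T$.

Fix a sufficiently small $\varepsilon$ and consider late instances of the sequence.

- In (a), the model nearest to $\alpha^*$ satisfies $K_m\ge(1+\varepsilon)\kappa$.
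- In (b), no model in some fixed neighborhood of $\alpha^*$ satisfies $K_m\ge(1-\varepsilon)\kappa$. The same neighborhood works for all smaller $\varepsilon$.
- In (c), no model at all satisfies $K_m\ge(1-\varepsilon)\kappa$.

The three payoff claims follow from Theorem 4 by letting $\varepsilon\to0$.

For the support claim in (a), take any optimal viable equilibrium. The analysis in the upper bound used only that $\Pi^*\ge\Pi_0+c$. It shows that $m\ge3$, that $M_{m-1}$ and $M_m$ are delivered, and that $F_{m-1}-F_m=O(h)$.

If $x_1=0$, adding $(1-F_m)$ times (E3) to $F_m$ times (E4) gives
$$\kappa\le z(F_{m-1}-F_m)=O(h^2).$$
But $K(\alpha^*)/h^2\to\infty$, which contradicts $\liminf\kappa/K(\alpha^*)>0$. So $M_1$ is delivered too, and Theorem 1(c) excludes any fourth model. $\square$
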